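# The spread of an epidemic among best-responding agents: the intermediate range of immunity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the epidemic game of Karmakar, Podder, Roy and Sadhukhan. There are $n\ge4$ equally connected agents with a common immunity $\tau$ and a common initial action $a$. One agent is initially infected, and a randomly chosen agent plays a best response in each epoch. The range $0<a/(n-1)<\tau<1/(n-1)$ was left open by those authors. Throughout this range, we determine the limiting distributions of the infected set and of the action profile up to a total variation error $O(1/\log n)$, uniformly in $a$ and $\tau$. If also $a\ge2\tau$, we give an exact formula for every $n$, in terms of passage times of an explicit recursion. We find the exact threshold within the range up to which everyone is almost surely infected, and show that infinitely many limiting distributions occur for each fixed $n$ and $a$. When $a\le\tau$, a second wave of infections spares exactly one agent with probability at least $1/2-O(1/\log n)$.

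*Keywords:* epidemic game; best response dynamics; final size distribution; phase transition.

## 1. Introduction

### 1.1. Overview of the paper

How far does a disease spread when each individual is as socially active as their immunity allows, but can revise this choice only occasionally? Karmakar, Podder, Roy and Sadhukhan [1] posed this question for a population $N=\{1,\dots,n\}$ of agents with actions in $[0,1]$. In every epoch one random agent plays a best response. Then every agent whose action times viral exposure exceeds their immunity becomes infected.

For a homogeneous population with one initial case, the main theorems of [1] describe the limiting infected set and action profile when $a\in\{0,1\}$, when $\tau\ge1/(n-1)$, and when $\tau\le a/(n-1)$. Writing $c=(n-1)\tau$, the remaining range is
$$0<a<c<1. \tag{1.1}$$
It is the first open problem in [1, §5], where simulations are said to suggest that only two distributions may occur in it.

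We prove the following for $n\ge4$ under (1.1).

- An exact formula for the limiting distributions holds when $a>\tau(1+c)/(1+2\tau)$ (Theorem 3.1). This covers all of (1.1) for a given $a$ once $n\ge1+2/a$.
- Everyone is almost surely infected if and only if $\tau$ is at most an explicit threshold. Infinitely many distributions occur just above it (Theorem 3.3).
- One closed formula gives the limiting distributions on all of (1.1), with uniform error $O(1/\log n)$ (Theorem 3.4).

The last result is the hardest. Under (1.1), agents can be infected while their actions are still below $1$. When they later raise their actions, they infect healthy agents who had best-responded to the earlier exposure, and these agents do the same in turn. For small $a$, this second wave has to be followed for order $n\log n$ epochs.

### 1.2. A brief review of related literature

The closest work is [1]. Our references to it are to the arXiv version; of the journal version we have seen only the abstract. We take from it the model, the idea of conditioning on the first move of the initially infected agent, Observations 2.2 and 2.3, and the limiting actions in Lemma 2.4.

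The infection rule is a threshold rule in the tradition of Granovetter [2] and Sellke [3]. Best responses at random revision times were studied by Blume [4]. Strategic distancing on networks is analysed in [5] and [6], and recent work treats equilibria under SI dynamics [7] and learning under SIS dynamics [8]. These papers use other transmission mechanisms and do not address (1.1). The embedding of random draws in Poisson processes, used in Appendix D, is a standard device; see [9].

### 1.3. Organization of the paper

We define the process in §2 and state the results in §3. Exact examples with $n=5$ appear in §4, and §5 lists what remains open. Appendix A treats the action profile. Appendices B and C prove Theorems 3.1–3.3, and Appendices D and E prove Theorem 3.4.

## 2. Formal description of the model

A state consists of an infected set $I\subseteq N$ and actions $a_1,\dots,a_n\in[0,1]$. Agents outside $I$ are *healthy*. Initially $I=\{1\}$ and all actions equal $a$. We assume $n\ge4$ and (1.1) throughout. Put
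$$X=\sum_{j\in I}a_j,\qquad Y=\sum_{j\notin I}a_j .$$
The exposure of a healthy agent $i$ is $r_i=X/(X+Y-a_i)$.

Agent $i$ receives utility $f(a_i)$, where $f:[0,1]\to[0,1]$ is strictly increasing, and an extra unit if $i$ is healthy and $a_ir_i\le\tau$. The unique best response [1, Lemma 2.1] is
$$b_i=\begin{cases}1&\text{if } i\in I,\\ \min\{1,\ \tau+\tau(Y-a_i)/X\}&\text{if } i\notin I.\end{cases}\tag{2.1}$$

Call a healthy agent *unsafe* if $a_ir_i>\tau$, and *safe* otherwise. Being unsafe is equivalent to each of
$$(a_i-\tau)X>\tau(Y-a_i),\qquad\qquad a_i>\theta:=\frac{\tau(X+Y)}{X+\tau}. \tag{2.2}$$

In each epoch $0,1,2,\dots$, a *mover* is chosen uniformly from $N$, independently of the past, and plays (2.1). All agents who are unsafe after this move are then infected simultaneously. There is one round of infections per epoch and no recovery. Let $I_\infty$ be the limiting infected set.

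Let $\sigma$ be the first epoch in which agent $1$ moves. Let $N_1$ be the set of earlier movers, and put $M=|N_1|+1$. The order of first moves is a uniform permutation, so $M$ is uniform on $\{1,\dots,n\}$ [1, Lemma 2.8].

**Observation 2.1.** The quantity $X$ never decreases, and an action at most $\tau$ is always safe. A healthy mover is safe after the move, and the new action, if below $1$, equals the updated value of $\theta$. After epoch $\sigma$ we have $X\ge1$, so every healthy mover takes an action in $[\tau,c]$.

**Observation 2.2.** A sole healthy agent has exposure $1$ and best response $\tau$. If her action is at most $\tau$, she is never infected. Otherwise she escapes forever if she is the next mover, and is infected in the next epoch if she is not.

**Observation 2.3.** Suppose all healthy agents are safe, and the mover is either healthy or already has action $1$. Then the mover's action does not decrease, $X$ is unchanged, and $\theta$ does not decrease. Hence all healthy agents remain safe.

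For $J\subseteq N$ with $1\in J$ and $|J|=m$, let $x^J$ be the profile equal to $1$ on $J$ and to
$$\gamma_m=\frac{\tau m}{(1+\tau)m-c}<1$$
outside $J$. Distinct sets give distinct profiles.

**Lemma 2.4** (see [1, Lemmas D.2 and D.3]). *The action profile converges almost surely to $\mathbf a_\infty=x^{I_\infty}$.*

Appendix A gives a short proof.

## 3. Main Results

### 3.1. Results when $a>\tau(1+c)/(1+2\tau)$

This condition holds whenever $a\ge2\tau$.

For $b\in\{a,c\}$, define a recursion on $\xi\in[0,1]^{n-2}$. All coordinates start at $a$. At each step an independent uniform index $j$ is chosen, and
$$\xi_j\ \leftarrow\ \min\Big\{1,\ \frac{\tau}{a}\Big(a+b+\sum_{l\ne j}\xi_l\Big)\Big\}. \tag{3.1}$$
Let $\Sigma_t$ be the sum of the coordinates after $t$ steps. We need three passage times.

- For $b=a$, let $\nu$ be the least $t\ge0$ with $\tau(1+\Sigma_t)\ge a$.
- In the same recursion, let $\chi$ be the number of steps until every index has been chosen.
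- For $b=c$, let $\omega$ be the number of steps until all coordinates equal $1$.

Put $z=1-2/n$, with $z^\infty=0$, and write $\vee$ for the maximum. Define
$$\pi=\frac{n-1}{2n^2}\,\mathbb E z^{\nu\vee1}+\frac{(n-1)^2}{2n^2}\,\mathbb E z^{\nu\vee\chi}+\frac1{2n}\,\mathbb E z^{\omega}. \tag{3.2}$$
Let $\varepsilon=1$ if $\tau(1+(n-2)a)\ge a$, and $\varepsilon=0$ otherwise.

**Theorem 3.1.** *Suppose $n\ge4$, (1.1) holds and $a>\tau(1+c)/(1+2\tau)$. For every $J$ containing $1$,*
$$\mathbb P(I_\infty=J)=\mathbb P(\mathbf a_\infty=x^J)=\begin{cases}\varepsilon/n&\text{if }J=\{1\},\\ \pi/(n-1)&\text{if }|J|=n-1,\\ 1-\pi-\varepsilon/n&\text{if }J=N,\\ 0&\text{otherwise.}\end{cases}$$

The first $T$ steps of (3.1) determine each expectation in (3.2) to within $z^T$. For large populations, $\pi$ has a simple form.

**Theorem 3.2.** *Fix $0<a<c<1$ and let $\tau=c/(n-1)$. As $n\to\infty$,*
$$\mathbb P(I_\infty\ne N)=\mathbb P(|I_\infty|=n-1)=\frac{c^{\,2a/(c-a)}}{2n}+O(n^{-2}),$$
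*where the implied constant depends on $a$ and $c$.*

Appendix C contains both proofs.

### 3.2. Results on total infection

By [1, Theorem 3.11], everyone is almost surely infected when $\tau=a/(n-1)$, but not when $\tau$ is smaller. This value turns out to be the left end of an interval. Put
$$\tau_*=\frac{2a}{n-2+\sqrt{(n-4)^2+8(n-2)a}} .$$

**Theorem 3.3.** *Fix $n\ge4$ and $0<a<1$. Then $a/(n-1)<\tau_*<1/(n-1)$, and the following hold.*

1. *Under (1.1), $\mathbb P(I_\infty=N)=1$ if and only if $\tau\le\tau_*$.*
2. *As $\tau\downarrow\tau_*$, the probability $\mathbb P(I_\infty\ne N)$ tends to $0$ through positive values. Hence $|I_\infty|$ has infinitely many different distributions as $\tau$ varies in (1.1).*

This is also proved in Appendix C. Part 2 rules out the possibility, raised in [1, §5], that there are only two distributions.

### 3.3. Results for the entire range $0<a<c<1$

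Define
$$d=\min\big\{j\ge1:\ a+(c-a)(1+\tau/a)^j\ge1\big\}.$$
Let $K$ be the largest $m\in\{0,\dots,n-2\}$ such that
$$m(a-\tau)\le\tau a(n-1-m). \tag{3.3}$$
Then (3.3) holds for all $0\le m\le K$, and $K=n-2$ when $a\le\tau$. Set $m_*=n-1$ if $a\le\tau$, and $m_*=n$ if $a>\tau$. Define a probability distribution $\mu$ by
$$\mu(m)=\begin{cases}\dfrac1n\Big(\dfrac mn\Big)^{d}&\text{if }1\le m\le K,\\[2mm] 1-\sum_{l=1}^K\mu(l)&\text{if }m=m_*,\\[1mm] 0&\text{otherwise.}\end{cases}$$

**Theorem 3.4.** *There is an absolute constant $C$ such that, for all $n\ge4$ and all $a,\tau$ satisfying (1.1),*
$$\sum_{J\ni1}\left|\,\mathbb P(I_\infty=J)-\frac{\mu(|J|)}{\binom{n-1}{|J|-1}}\right|\le\frac{C}{\log n}.$$
*The same bound holds with $\mathbb P(\mathbf a_\infty=x^J)$ in place of $\mathbb P(I_\infty=J)$.*

Appendix E contains the proof. In particular, uniformly over $0<a\le\tau<1/(n-1)$,
$$\mathbb P(\text{exactly one agent is never infected})=\frac d{d+1}+O\Big(\frac1{\log n}\Big).$$
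At $a=0$, with the same $\tau$, the final size is uniform on $\{1,\dots,n\}$ [1, Theorem 3.2]. So in a large population, any positive initial action, however small, changes the outcome substantially.

**Corollary 3.5.** *Fix $c\in(0,1)$, put $\tau=c/(n-1)$ and let $n\to\infty$.*

1. *Let $a=\lambda\tau$ with $\lambda\in(0,1]$ fixed, and let $D=\min\{j\ge1:c(1+1/\lambda)^j>1\}$. Then $|I_\infty|/n$ converges in distribution to the law with density $x^D$ on $(0,1)$ and an atom of mass $D/(D+1)$ at $1$.*
2. *Let $a=\tau(1+\kappa/n)$ with $\kappa>0$ fixed, and let $D=\min\{j\ge1:2^jc>1\}$. Then the limit has density $x^D$ on $(0,c/(c+\kappa))$, and its remaining mass is at $1$.*

The form of $\mu$ has a simple interpretation. The first $d$ movers typically choose actions below $1$. If they all move again before agent $1$, the epidemic can stop at size $M$. Given $M=m$, this has probability close to $(m/n)^d$. Otherwise one of them is infected with an action below $1$ and starts the second wave.

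## 4. Numerical Illustrations

Table 1 of [1] has five unfilled rows for $n=5$. The corresponding thresholds, to four decimal places, are as follows.

| $a$ | Unfilled range of $\tau$ | $\tau_*$ |
|---|---|---|
| 0.2 | (0.05, 0.25) | 0.0740 |
| 0.35 | (0.0875, 0.25) | 0.1154 |
| 0.45 | (0.1125, 0.25) | 0.1399 |
| 0.6 | (0.15, 0.25) | 0.1733 |
| 0.8 | (0.2, 0.25) | 0.2135 |

Theorem 3.1 covers the last four rows completely. For example, take $a=0.6$. Here $z=3/5$ and $\mathbb Ez^\chi=1/10$, and (3.2) gives the following exact values.

| $\tau$ | $\nu$ | $\mathbb Ez^\omega$ | Probabilities of final sizes $1,\dots,5$ |
|---|---|---|---|
| 0.17 | $\infty$ | 0 | (0, 0, 0, 0, 1) |
| 0.21 | 1 | 1/20 | (0, 0, 0, 0.085, 0.915) |
| 0.24 | 0 | 1/10 | (0.2, 0, 0, 0.09, 0.71) |

## 5. Conclusion

We have described the limiting infected set and action profile of the homogeneous model in the range (1.1). The description is exact for every $n\ge4$ outside the strip $a\le\tau(1+c)/(1+2\tau)$. Inside this strip it is asymptotic, and we have no comparable exact formula. We have not proved that the rate $1/\log n$ is optimal. Unequal immunities, unequal initial actions and general networks remain open.

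## Appendix A. Proof of Lemma 2.4

Almost surely every agent moves infinitely often. So eventually the infected set is constant, of size $m$ say, and all its members have action $1$. If $m<n$, a healthy mover $i$ then takes the action $\tau+(\tau/m)(Y-a_i)$.

The constant vector $\gamma_m$ is fixed by these updates. After a move, $|a_i-\gamma_m|$ is at most $\tau(n-1-m)/m<1$ times the previous largest deviation among healthy agents. The largest deviation therefore never increases, and it contracts by this factor over every period in which all agents move. ∎

## Appendix B. A few lemmas on the first wave

For $i\ne1$, let $B_i$ be the event that, just after the move in epoch $\sigma$, agent $i$ has action $c$ and all other agents have action $1$. This event forces $M=n$.

**Lemma B.1.**

1. *Before epoch $\sigma$, there are no new infections, actions do not decrease, and every mover takes an action at least $c$. Once some action equals $1$, all later movers in this period take action $1$.*
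2. *An agent $i\in N_1$ is infected in epoch $\sigma$ if and only if $B_i$ fails.*
3. *An agent $i\notin N_1\cup\{1\}$ is infected in epoch $\sigma$ if and only if $a>\tau\big(1+\sum_{j\ne1,i}a_j\big)$.*

*Proof.* Initially all healthy agents are safe, since $a/(n-1)<\tau$. So Observation 2.3 applies until epoch $\sigma$. In this period $X=a$, and the mover $i$ takes the action
$$\min\Big\{1,\frac\tau a\sum_{j\ne i}a_j\Big\}\ge c. \tag{B.1}$$
Once a safe agent has action $1$, we have $\theta\ge1$. Observation 2.1 then excludes a new action below $1$. This proves part 1.

In epoch $\sigma$ we have $X=1$, so $i$ is unsafe exactly when $a_i>\tau\sum_{j\ne i}a_j$. This gives part 3. For $i\in N_1$ we have $a_i\ge c\ge\tau\sum_{j\ne i}a_j$, with equality throughout exactly on $B_i$. This gives part 2. ∎

Suppose now that $M<n$. Call a healthy agent *fresh* if she has never moved, and *cautious* if she has moved after epoch $\sigma$. By Lemma B.1, every healthy agent after epoch $\sigma$ is of one of these kinds. A *collapse* is an epoch in which a fresh agent is infected.

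**Lemma B.2.** *Suppose $M<n$.*

1. *A collapse requires $a>\tau$. It infects all healthy agents other than the mover, and a healthy mover is left with an action above $\tau$. Given the history through a collapse, $I_\infty=N$ with probability at least $1-1/n$.*
2. *If at least two fresh agents remain after epoch $\sigma$ and they are unsafe, then epoch $\sigma+1$ is a collapse.*

*Proof.* (1) We need $a>\tau$ by Observation 2.1. Since a fresh agent is infected now and was not infected earlier, $\theta<a$ after the present move and $\theta\ge a$ after each earlier move. By Observation 2.1 and Lemma B.1, all healthy agents other than the mover have actions at least $a$. They are therefore infected. A healthy mover $i$ has $Y-a_i\ge a>0$, so her action exceeds $\tau$. Now apply Observation 2.2.

(2) An infected mover does not decrease any exposure, so the fresh agents remain unsafe. A fresh mover, being unsafe, takes an action below $a$. This action equals $\theta$, so the other fresh agents are infected. ∎

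## Appendix C. Proof of Theorem 3.1, Theorem 3.2 and Theorem 3.3

Fix $i\ne1$. As long as neither $1$ nor $i$ has moved, (B.1) shows that the other actions follow (3.1) with $b=a$. If the sequence of movers starts with a run of $i$'s and then avoids $1$ and $i$, they follow (3.1) with $b=c$. By Lemma B.1, both recursions are coordinatewise nondecreasing.

For a stopping time $T$ of the first recursion, let $F_i(T)$ be the event that $i\notin N_1$ and that $T\le\sigma$ when the recursion is driven by the movers before epoch $\sigma$. Summing over the value of $\sigma$ gives
$$\mathbb P(F_i(T))=\sum_{t\ge0}\frac{z^t}{n}\,\mathbb P(T\le t)=\frac12\,\mathbb Ez^T. \tag{C.1}$$
By Lemma B.1, agent $i$ is healthy after epoch $\sigma$ exactly on $F_i(\nu)\cup B_i$.

When $b=a$ and $t<\nu$, the cap at $1$ in (3.1) is inactive at step $t+1$, because
$$\frac\tau a(2a+\Sigma_t-\xi_j)\le\frac\tau a(a+\Sigma_t)<1. \tag{C.2}$$

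### C.1. Proof of Theorem 3.1

**Step 1.** The hypothesis implies $a>\tau$. We list the ways in which $i$ can be healthy after epoch $\sigma$.

*Case 1: $\sigma=\nu=0$.* All healthy agents are safe and the only infected agent has action $1$. Observation 2.3 gives $I_\infty=\{1\}$. This case has probability $\varepsilon/n$.

*Case 2: $F_i(\nu\vee\chi)$ or $B_i$ occurs.* These events are disjoint. On either, $i$ is the sole healthy agent, with action $a$ or $c$. By Observation 2.2, she escapes with conditional probability $1/n$.

*Case 3: $F_i(\nu\vee1)\setminus F_i(\nu\vee\chi)$ occurs.* Here $2\le M\le n-2$. After epoch $\sigma$ we have $X\ge1+c$ and $Y-a\le(n-3)a$. The hypothesis of the theorem is equivalent to
$$(a-\tau)(1+c)>\tau(n-3)a,$$
so the fresh agents are unsafe. By Lemma B.2 and Observation 2.2, agent $i$ escapes exactly when she moves in both epochs $\sigma+1$ and $\sigma+2$. This has conditional probability $n^{-2}$, and she is then the only survivor.

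**Step 2.** By (B.1), a member of $N_1$ has action exactly $c$ if and only if nobody else moved before her last move preceding $\sigma$. So $B_i$ occurs exactly when the sequence of movers begins with a nonempty run of $i$'s, followed by at least $\omega$ movers outside $\{1,i\}$, followed by agent $1$. Thus
$$\mathbb P(B_i)=\sum_{k\ge1}n^{-k}\sum_{t\ge1}\frac{z^t}{n}\,\mathbb P(\omega\le t)=\frac{\mathbb Ez^\omega}{2(n-1)}. \tag{C.3}$$
This identity does not use the extra hypothesis of the theorem. Combining it with Step 1 and (C.1), we get
$$\mathbb P(I_\infty=N\setminus\{i\})=\frac{\mathbb Ez^{\nu\vee1}-\mathbb Ez^{\nu\vee\chi}}{2n^2}+\frac{\mathbb Ez^{\nu\vee\chi}}{2n}+\frac{\mathbb Ez^\omega}{2n(n-1)}=\frac\pi{n-1}.$$
All remaining mass is on $N$. Lemma 2.4 gives the statement about actions. ∎

### C.2. Proof of Theorem 3.2

For large $n$, Theorem 3.1 applies, $\varepsilon=0$ and $\nu\ge1$. The event $F_i(\chi)$ says that $1$ and $i$, in this order, are the last two agents to make their first moves. Hence $\mathbb Ez^\chi=2/(n(n-1))$. Since $\omega\ge\chi$, the last two terms of (3.2) are $O(n^{-2})$. It remains to prove
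$$\mathbb Ez^\nu=c^{\,p}+O(1/n),\qquad p=\frac{2a}{c-a}. \tag{C.4}$$

We have $\Sigma_t\ge(n-2)a$ and $0\le\Sigma_{t+1}-\Sigma_t\le1$. Let $\mathcal F_t$ be the history of the recursion. On $\{t<\nu\}$, (C.2) gives
$$\mathbb E[\Sigma_{t+1}-\Sigma_t\mid\mathcal F_t]=\frac\tau a(2a+\Sigma_t)-\Big(1+\frac\tau a\Big)\frac{\Sigma_t}{n-2}=\Sigma_t\Big(\frac{2}{pn}+O(n^{-2})\Big).$$
By Taylor's formula, uniformly for $|q-p|\le1$,
$$\mathbb E[z\,\Sigma_{t+1}^q\mid\mathcal F_t]=\Sigma_t^q\Big(1+\frac{2(q-p)}{pn}+O(n^{-2})\Big).$$

Take $q_\pm=p\pm C'/n$ with $C'$ a sufficiently large constant. Stopped at $\nu$, the process $z^t\Sigma_t^{q}$ is a bounded submartingale for $q=q_+$ and a bounded supermartingale for $q=q_-$. It tends to $0$ on $\{\nu=\infty\}$. Therefore
$$\mathbb E\big[z^\nu(\Sigma_\nu/\Sigma_0)^{q_-};\nu<\infty\big]\le1\le\mathbb E\big[z^\nu(\Sigma_\nu/\Sigma_0)^{q_+};\nu<\infty\big].$$
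On $\{\nu<\infty\}$ we have $a/\tau-1\le\Sigma_\nu\le a/\tau$, so $\Sigma_0/\Sigma_\nu=c+O(1/n)$ uniformly. This proves (C.4). ∎

### C.3. Proof of Theorem 3.3

Put $y=a/\tau-(n-3)$. Then $y<2$ by (1.1). Let $y_*$ be the positive root of
$$y(y+n-4)=2(n-2)a .$$
Substitution shows that $2a<y_*<2$, and the quadratic formula gives $\tau_*=a/(n-3+y_*)$. The bounds on $\tau_*$ follow. Also, $\tau\le\tau_*$ is equivalent to $y\ge y_*$.

*Case 1: $\tau\le\tau_*$.* The number $x=2a/y$ exceeds $a$ and satisfies $x=(\tau/a)(2a+(n-3)x)$. Since $n\ge4$, induction shows that for $b=a$ all coordinates stay strictly below $x$. As $y\ge y_*$, it follows that
$$1+\Sigma_t<1+(n-2)x\le a/\tau\qquad\text{for all }t. \tag{C.5}$$
Thus $\nu=\infty$.

Next we show that
$$y>a+c. \tag{C.6}$$
Otherwise, substituting $c=(n-1)a/(y+n-3)$ gives $y(y+n-3)\le a(y+2n-4)$. We also have $a\le y(y+n-4)/(2n-4)$. Together these give $2n-4\le y(y+n-4)$, which is impossible for $0<y<2$.

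By (C.6), $(\tau/a)(a+c+n-3)<1$. So no coordinate reaches $1$ when $b=c$, and $\omega=\infty$. By (C.1) and (C.3), everyone is almost surely infected by the end of epoch $\sigma$.

*Case 2: $\tau>\tau_*$.* Suppose $\nu=\infty$ along a sequence that chooses every index infinitely often. By monotonicity and (C.2), $\xi$ converges to a positive vector with $(a/\tau+1)\xi_j=2a+\sum_l\xi_l$ for all $j$. Its coordinates therefore have a common value $x$, which satisfies
$$yx=2a,\qquad 1+(n-2)x\le a/\tau.$$
This forces $y\ge y_*$, a contradiction. Hence $\nu<\infty$ almost surely, and $F_i(\nu\vee\chi)$ has positive probability. On this event $i$ is the sole healthy agent after epoch $\sigma$, and she escapes with conditional probability at least $1/n$. Part 1 is proved.

For part 2, fix $T$. At $\tau=\tau_*$, the strict inequality (C.6) holds, and $1+\Sigma_T<a/\tau$ for each of the finitely many index sequences of length $T$. By continuity these inequalities persist for $\tau$ near $\tau_*$. For such $\tau$ we have $\omega=\infty$, $\nu>T$ and $a/\tau=n-3+y>1+c$. So Theorem 3.1 applies with $\varepsilon=0$, and $\mathbb P(I_\infty\ne N)=\pi\le z^T$. Since $T$ is arbitrary, the probability tends to $0$. It is positive for $\tau>\tau_*$ by part 1. ∎

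## Appendix D. A few lemmas on the second wave

Assume $M<n$. Call an infected agent *lagging* if her action is below $1$. By Observation 2.1, every agent infected after epoch $\sigma$ is lagging until her next move. Write $X_k,Y_k$ for the values of $X,Y$ in epoch $k$, after the move and before the infections.

**Lemma D.1.** *Suppose $2\le M\le n-2$ and neither epoch $\sigma$ nor epoch $\sigma+1$ is a collapse. Put $\beta=\tau+\tau/(M-1)$. Then $a\le\beta$, and the actions of cautious agents always lie in $[\tau,\beta]$.*

*Proof.* After epoch $\sigma$ we have $X\ge Mc$, by Lemma B.1. If $a>\beta$, then $a-\tau>a/M$. So at the end of epoch $\sigma$ we have $(a-\tau)X>ac\ge\tau(Y-a)$, and Lemma B.2 gives a collapse. Hence $a\le\beta$.

If all healthy agents have actions at most $\beta$, a healthy mover takes an action at most $\tau+\tau(n-1)\beta/(Mc)=\beta$. The claim follows by induction. ∎

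**Lemma D.2.** *Let $i$ be cautious at the start of epoch $k$, with last move in epoch $l$. If $i$ does not move in epoch $k$ and $Y_k<Y_l$, then $i$ is infected in epoch $k$.*

*Proof.* We have $(a_i-\tau)X_k\ge(a_i-\tau)X_l=\tau(Y_l-a_i)>\tau(Y_k-a_i)$. ∎

**Lemma D.3.** *Suppose a lagging agent moves in epoch $k_0>\sigma$, and all movers in epochs $k_0,\dots,k$ are infected. If a fresh agent and a cautious agent exist at the start of epoch $k$, then some cautious agent is infected in epoch $k$.*

*Proof.* Among the agents who are cautious at the start of epoch $k$, let $i$ be the most recent mover, with last move in epoch $l<k_0$. No currently healthy agent has moved since epoch $l$, so $Y_k\le Y_l$. The lagging move gives $X_k>X_l$. Since a fresh agent existed after the move in epoch $l$, we have $a_i>\tau$. Thus
$$(a_i-\tau)X_k>(a_i-\tau)X_l=\tau(Y_l-a_i)\ge\tau(Y_k-a_i).\qquad∎$$

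The next lemma shows that one lagging agent typically suffices to infect all, or all but one, of the population. From now on $\Lambda=\log n$, $n$ is sufficiently large, and all implied constants are absolute.

**Lemma D.4.** *Condition on any history through epoch $\sigma$ for which $n/\Lambda\le M\le n-n/\Lambda$ and some member of $N_1$ is lagging. Then $|I_\infty|=m_*$ with conditional probability $1-O(1/\Lambda)$.*

*Proof.* Let $\mathcal N$ be the event that no collapse ever occurs. By Lemma B.2(1), it suffices to show that
$$\mathbb P\big(\mathcal N\setminus\{a\le\tau\text{ and }|I_\infty|=n-1\}\big)=O(1/\Lambda). \tag{D.1}$$
We say that a statement holds *with high probability* if the event that it fails and $\mathcal N$ occurs has probability $O(n^{-0.01})$. All deterministic deductions below are made on $\mathcal N$, where Lemma D.1 applies.

Generate the movers after epoch $\sigma$ by independent Poisson clocks of rate $1$, one for each agent, started at time $0$. This does not change the law of the sequence of movers. Let $H(t)$, $V(t)$ and $L(t)$ be the sets of healthy, cautious and lagging agents at time $t$, taken to be right-continuous.

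There are $u=n-M\ge n/\Lambda$ agents outside $N_1\cup\{1\}$. Among them, let $U(t)$ consist of those with no ring in $(0,t]$, and $W(t)$ of those with exactly one. On $\mathcal N$, the set $U(t)$ is the set of fresh agents, and
$$W(t)\subseteq V(t)\cup L(t). \tag{D.2}$$

**Step 1: lagging agents persist until time $0.95\Lambda$.**

For integers $1\le j\le0.95\Lambda+1$, the variables $|U(j)|$ and $|W(j)\cap W(j+1)|$ are binomial, with means $ue^{-j}$ and $uje^{-j-1}$. Both means are at least $n^{0.04}$. By Chebyshev's inequality and a union bound, with high probability all these variables are within a factor $2$ of their means. Then, for all $t\in[1,0.95\Lambda]$,
$$2\le|U(t)|\le6ue^{-t},\qquad |W(t)|\ge\tfrac1{11}\,ute^{-t}. \tag{D.3}$$

With high probability, a specified initially lagging agent does not ring before time $n^{-1/2}$. Also with high probability, $W(n^{-1/2})\cap W(1)$ is nonempty, since its size is binomial with mean $un^{-1/2}/e$. Hence $L(t)\ne\emptyset$ for $t\le n^{-1/2}$, and $W(t)\ne\emptyset$ for $n^{-1/2}\le t\le0.95\Lambda$.

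Suppose $L$ first becomes empty at a time $t\le0.95\Lambda$. At that time a lagging agent moves and nobody is infected. Lemma D.3 gives $V(t)=\emptyset$, contradicting (D.2). Thus, with high probability,
$$L(t)\ne\emptyset\qquad\text{for all }t\le0.95\Lambda. \tag{D.4}$$

**Step 2: with high probability, $|H(0.92\Lambda)|\le n^{0.64}$.**

Put $t_1=0.9\Lambda$ and $\delta=n^{-0.12}$. Let $\zeta$ be the first time after $t_1$ at which a member of $L(t_1)$ rings. A *cell* is an interval $(j\delta,(j+1)\delta]$ with $j$ an integer and $0\le j\delta\le\Lambda$. The following hold with high probability.

- (a) $\zeta\le0.91\Lambda$, and $U$ is constant on $[\zeta-2\delta,\zeta+2\delta]$.
- (b) Each cell contains between $\delta n/2$ and $2\delta n$ rings.
- (c) For each cell with $|H(j\delta)|\ge n^{0.64}$, at least $n^{0.52}/2$ members of $H(j\delta)$ ring in that cell.
- (d) At most $3n^{0.6}$ agents have no ring in $(\Lambda/2,t_1-1]$.

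Statements (b)–(d) follow from Chebyshev's inequality. For (b) and (c) we take a union bound over the $O(\Lambda n^{0.12})$ cells, conditioning in (c) on the history at the start of the cell. The mean in (d) is $e\,n^{0.6}$.

For (a), condition on a history through $t_1$ with no collapse and with $L(t_1)\ne\emptyset$. Then $\zeta-t_1$ is exponential with rate at least $1$, so $\zeta>0.91\Lambda$ has probability at most $n^{-0.01}$. Moreover, $\zeta$ is independent of the clocks of $U(t_1)$. Hence the expected number of members of $U(t_1)$ whose first ring is within $2\delta$ of $\zeta$ is at most $4\delta|U(t_1)|$, which has mean $O(n^{-0.02})$. The unconditional expected number of departures from $U$ during $[t_1-2\delta,t_1]$ is also $O(n^{-0.02})$. This proves (a).

Assume (D.3) and (a)–(d). Let $r$ be the multiple of $\delta$ with $r+\delta<\zeta\le r+2\delta$. We may suppose $|H(r)|>n^{0.64}$, since otherwise there is nothing to prove. Let $G$ consist of the members of $H(r)$ who ring in $(r,\zeta)$. By (a) they are all cautious at time $r$, and by (c) we have $|G|\ge n^{0.52}/2$. Let $k$ be the epoch at time $\zeta$. By (b), epochs $k+1$ and $k+2$ occur by time $\zeta+2\delta$.

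*Claim 1. At most one member of $G$ is healthy after epoch $k+1$.*

Let $i\in G$ be healthy at the start of epoch $k+1$ and not its mover. Her last move, in epoch $l$ say, took place during $(r,\zeta)$. By Lemma D.3, some cautious agent was infected in epoch $k$, which removed at least $\tau$ from $Y$. By (a), each healthy mover in epochs $l+1,\dots,k+1$ was already cautious. By Lemma D.1, each such move raised $Y$ by at most $\tau/(M-1)$. Using (b), we obtain
$$Y_{k+1}-Y_l\le\frac{(4\delta n+1)\tau}{M-1}-\tau<0 .$$
Lemma D.2 shows that $i$ is infected. This proves the claim.

*Claim 2. Let $i$ be healthy at the start of epoch $k+2$ and not its mover. If her last move took place during $(\Lambda/2,r]$, she is infected in epoch $k+2$.*

Let $l$ be the epoch of that move. For an agent who was cautious after epoch $l$, the net increase in her action while she remains healthy is at most $\tau/(M-1)$. For an agent who was fresh, it is at most $\beta\le2\tau$. There were at most $|U(\Lambda/2)|\le6n^{1/2}$ fresh agents. By Claim 1, infections have since removed at least $(|G|-1)\tau$ from $Y$. Therefore
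$$Y_{k+2}-Y_l\le\tau\Big(\frac n{M-1}+12n^{1/2}-|G|+1\Big)<0,$$
and Lemma D.2 proves the claim.

Consider an agent who is healthy after epoch $k+2$ and moved in neither epoch $k+1$ nor epoch $k+2$. The proof of Claim 1 shows that she is not in $G$. Claim 2 then shows that she had no ring in $(\Lambda/2,r]$. Since $r>t_1-1$, statement (d) leaves at most $3n^{0.6}+2\le n^{0.64}$ healthy agents.

**Step 3: with high probability, $V(t)=\emptyset$ for some $t\in[0.92\Lambda,0.95\Lambda]$.**

Put $t_2=0.92\Lambda$, $H^*=H(t_2)$ and $w=\lceil n^{1/3}\rceil$. Call an epoch *quiet* if no member of $H^*$ moves in the next $w$ epochs. When $|H^*|\le n^{0.64}$, an epoch occurring at a stopping time after $t_2$ fails to be quiet with conditional probability at most $w|H^*|/n=O(n^{-0.02})$. If a lagging agent moves in a quiet epoch, then by Lemma D.3 each of the next $w$ epochs infects someone, as long as $U$ and $V$ are nonempty.

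By (D.4), with high probability the first ring after $t_2$ of a member of $L(t_2)$ occurs by time $0.93\Lambda$ and is quiet. Let $\zeta'$ be the time of the $w$-th subsequent epoch. Unless $V$ has been empty at some time in $[t_2,\zeta']$, the set $L(\zeta')\cap H^*$ now has at least $w$ members.

Select $w$ of them, using only the history through the stopping time $\zeta'$, and consider their first rings after $\zeta'$. Since $1-e^{-1}>0.6$, Chebyshev's inequality shows that with high probability at least $0.6w$ of these rings occur by time $\zeta'+1$. By Markov's inequality, with high probability at most $0.1w$ of them are not quiet.

We thus have at least $w/2$ quiet epochs in which a lagging member of $H^*$ moves. The blocks of $w$ epochs following them are disjoint, because no block contains a move by a member of $H^*$. By (b), all these blocks end before time $0.95\Lambda$. If $V$ stayed nonempty, they would produce at least $w^2/2>|H^*|$ infections, which is impossible.

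**Step 4: the last fresh agent.**

Let $\rho$ be the first time $t\ge t_2$ with $V(t)=\emptyset$. Put $h=|H(\rho)|$ and $\ell=|L(\rho)|$. By Step 3, (D.2) and (D.3), with high probability
$$H(\rho)=U(\rho),\qquad 2\le h\le6n^{0.08},\qquad \ell\ge\Lambda h/100. \tag{D.5}$$

Condition on a history through $\rho$ satisfying (D.5), and order $H(\rho)\cup L(\rho)$ by first rings after $\rho$. This order is uniform. The probability that no member of $L(\rho)$ lies between the last two members of $H(\rho)$ is
$$\binom{h+\ell-1}{h-1}\Big/\binom{h+\ell}{h}=\frac h{h+\ell}=O(1/\Lambda).$$
Outside this event, there is an epoch after time $\rho$ in which a lagging agent moves while $|U|=1$. Let $k'$ be the first such epoch. Except with further probability at most $h^2/n$, no member of $H(\rho)$ moves in epochs $k'+1,\dots,k'+h$.

There are at most $h-1$ cautious agents at the start of epoch $k'$. On $\mathcal N$, Lemma D.3 shows that all of them are infected before epoch $k'+h$. In that epoch the remaining fresh agent has action $a$ and exposure $1$. Since no collapse occurs, $a\le\tau$. By Observation 2.2 she is never infected, so $|I_\infty|=n-1$. This proves (D.1). ∎

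## Appendix E. Proof of Theorem 3.4 and Corollary 3.5

### E.1. Proof of Theorem 3.4

By enlarging $C$, we may assume that $n$ is large. The process is invariant under permutations of $\{2,\dots,n\}$. By this symmetry and Lemma 2.4, it suffices to compare the law of $|I_\infty|$ with $\mu$.

Let $E$ be the event that all members of $N_1$ have action $1$ at the start of epoch $\sigma$. Define $Z=M$ on $E\cap\{M\le K\}$, and $Z=m_*$ otherwise.

**Step 1: $\mathbb P(|I_\infty|\ne Z)=O(1/\Lambda)$.**

Since $M$ is uniform, we may restrict attention to $n/\Lambda\le M\le n-n/\Lambda$. Then all of $N_1$ is infected in epoch $\sigma$.

*Case 1: $E$ fails.* Lemma D.4 applies.

*Case 2: $E$ holds and $M\le K$.* By (2.2) and (3.3), the fresh agents are safe when $X=M$ and $Y=(n-M)a$. Just after the move in epoch $\sigma$, the total $X+Y$ is the same and $X=1\le M$, so they are safe then as well. Thus the infected set after epoch $\sigma$ is $N_1\cup\{1\}$, all its members have action $1$, and all healthy agents are safe. Observation 2.3 gives $|I_\infty|=M$.

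*Case 3: $E$ holds and $M>K$.* Either epoch $\sigma$ is a collapse, or the fresh agents are unsafe after it. By Lemma B.2, $a>\tau$, and $|I_\infty|=n=m_*$ with conditional probability at least $1-1/n$.

**Step 2: the law of $Z$.** It remains to show that
$$\sum_{m=1}^{n-2}\Big|\mathbb P(E,\,M=m)-\frac1n\Big(\frac mn\Big)^d\Big|=O(n^{-1/3}). \tag{E.1}$$

Let $j=\min\{d,\lfloor n^{1/3}\rfloor\}$. Let $R$ be the event that the first $j$ movers are distinct and different from agent $1$. Then $\mathbb P(R^c)\le j^2/n$. On $R$, induction using (B.1) shows that for $l\le j$ the $l$-th mover takes the action
$$a+(c-a)(1+\tau/a)^{l-1}<1 .$$
Let $E'$ be the event that each of these $j$ agents moves again before agent $1$ first moves. Then $E\subseteq E'$ on $R$.

Given $R$ and the first $j$ movers, order all agents by their first appearance from epoch $j$ onwards. This order is uniform, and on $E'$ the rank of agent $1$ equals $M$. Hence
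$$\mathbb P(E'\mid R)=\frac1{j+1},\qquad \mathbb P(E',\,M=m\mid R)=\frac1n\prod_{l=1}^j\frac{(m-l)_+}{n-l}. \tag{E.2}$$

If $j<d$, then $\mathbb P(E)\le j^2/n+1/(j+1)$ and $\sum_{m<n}n^{-1}(m/n)^d\le1/(d+1)$. Both are $O(n^{-1/3})$, which gives (E.1).

Now let $j=d$. Suppose $R\cap E'$ occurs and the $(d+1)$-th mover is not among the first $d$. By the definition of $d$, this mover takes action $1$. By Lemma B.1(1), so do all later movers before epoch $\sigma$, and therefore $E$ occurs. It follows that $\mathbb P(E'\setminus E\mid R)\le d/n$.

Finally, the $l$-th factor in (E.2) differs from $m/n$ by at most $l/n$. So the product differs from $(m/n)^d$ by at most $d^2/n$. The left side of (E.1) is therefore $O(d^2/n)=O(n^{-1/3})$. ∎

### E.2. Proof of Corollary 3.5

For fixed $j\ge1$, the quantity $a+(c-a)(1+\tau/a)^j$ tends to $c(1+1/\lambda)^j$ in part 1 and to $2^jc$ in part 2. In both cases it is strictly smaller than its limit. Hence $d=D$ for all large $n$.

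By (3.3), $K/n$ tends to $1$ in part 1 and to $c/(c+\kappa)$ in part 2. The conclusions follow from Theorem 3.4 by convergence of Riemann sums. ∎
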